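# The Halpern subgradient extragradient method beyond 2-uniform convexity: sharp parameter conditions and the critical exponent p = 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that the Halpern subgradient extragradient method solves monotone Lipschitz variational inequalities in 2-uniformly convex, uniformly smooth Banach spaces. We study how far this extends to $L^p(0,1)$ with $p>2$. The weights $\alpha_n$ satisfy Halpern's conditions, and the steps $\lambda_n$ are prescribed, bounded, and satisfy $\sup_n\lambda_{n+1}/\lambda_n<\infty$. We prove two strong convergence theorems and two lower bounds. For $\alpha_n=(n+2)^{-a}$ and $\lambda_n=(n+2)^{-b}$, with $0<a\le1$ and $b\ge0$, the method converges on every problem to the generalized projection of the starting point onto the solution set if and only if $b<a<pb/(p-2)$. In the whole class of parameters above, a convergent choice that tolerates small relative perturbations of the weights exists if and only if $p<4$.

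**Keywords:** Subgradient extragradient method, Halpern method, variational inequality, $p$-uniformly convex space, lower bound.

**MSC:** 47H05, 47J20, 47J25, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. We write $VI(C,A)$ for the set of points $u\in C$ satisfying
$$\langle v-u,Au\rangle\ge0,\qquad\forall v\in C.\tag{1.1}$$
By a *problem* we mean a triple $(C,A,x_0)$ in which $x_0\in E$, the mapping $A$ is monotone on $C$ and $L$-Lipschitz on $E$, and $VI(C,A)\neq\emptyset$. Lipschitz continuity is required on all of $E$, as in [9], because the iterates below may leave $C$.

Korpelevič's extragradient method [15] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [9] showed that a half-space can be used for the second projection. Kraikaew and Saejung [16] added Halpern's anchor [13] and obtained strong convergence in Hilbert spaces. Liu [17] carried their method to Banach spaces. With the notation of Section 2, it reads
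$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
T_n=\{w\in E:\langle w-y_n,\,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\},\\
w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),\\
x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n).
\end{cases}\tag{1.2}$$
We call $(\alpha_n,\lambda_n)_{n\ge0}$ a *schedule* if
$$\alpha_n\in[0,1),\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\lambda_n>0,\quad\sup_n\lambda_n<\infty.$$
A weight equal to $1$ would merely restart the method.

**Theorem 1.1** ([17, Theorem 3.5]). *Let $E$ be uniformly smooth and 2-uniformly convex, with $\phi(x,y)\ge c_1\|x-y\|^2$. If a schedule satisfies $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$, then $x_n\to\Pi_{VI(C,A)}x_0$.*

This covers $L^p$ for $1<p\le2$ and raises three questions.

- **(Q1)** Does the theorem remain true in $L^p$, $p>2$, if the steps are small enough?
- **(Q2)** If not, which vanishing steps restore convergence?
- **(Q3)** Theorem 1.1 restricts only the size of the weights, not their regularity. For which $p$ is there a theorem of this kind?

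To make these precise, call a schedule *universal* in $E$ if $x_n\to\Pi_{VI(C,A)}x_0$ for every problem with $L\le1$. Call it *robust* if, for some $\theta\in(0,1)$, every schedule $(\alpha_n',\lambda_n)$ with $(1-\theta)\alpha_n\le\alpha_n'\le\alpha_n$ is universal. The schedules of Theorem 1.1 with $L=1$ are robust. So are those of any theorem whose further hypotheses on the weights are size conditions, such as $\alpha_n/\lambda_n^s\to0$ or $\lambda_n^s/\alpha_n\to0$.

Outside 2-uniformly convex spaces, Iusem and Nasri [14] use an extragradient method with a line search. The closest work with prescribed parameters is iterative regularization. It was introduced in Hilbert spaces by Bakushinskii and Polyak [4] and Bruck [8], and has been developed in Banach spaces (see [2, 11]). It gives sufficient conditions for methods with one forward step and a slowly varying regularization parameter. The recent studies [6, 10] of anchored extragradient methods are set in Hilbert geometry. We know of no earlier sharp conditions for (1.2) in $L^p$, $p>2$.

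Put $r=p/(p-2)$. In Section 3 we show that the lack of 2-uniform convexity costs at most $O(\lambda_n^r)$ per iteration, and we deduce two convergence theorems. In Section 4 we construct a problem on which errors of this order accumulate. The construction assumes
$$\sup_n\lambda_{n+1}/\lambda_n<\infty,\tag{G}$$
which holds for all steps allowed in Theorem 1.1 and for all nonincreasing steps. It answers (Q1) negatively. In Section 5 we add a second lower bound and answer (Q2) for slowly varying schedules satisfying (G). We also answer (Q3) under (G): *a robust schedule satisfying (G) exists in $L^p(0,1)$, $1<p<\infty$, if and only if $p<4$.*

## 2. Preliminaries

Let $E$ be smooth and uniformly convex. The normalized duality mapping $J:E\to E^*$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$
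It satisfies
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$
For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ minimizes $\phi(\cdot,x)$ on $D$. It is the unique $y\in D$ such that
$$\langle v-y,Jx-Jy\rangle\le0,\qquad\forall v\in D.\tag{2.2}$$
In particular, $\phi(v,\Pi_Dx)\le\phi(v,x)$ for $v\in D$.

The function $\xi\mapsto\phi(v,J^{-1}\xi)$ is convex, with gradient $2(J^{-1}\xi-v)$. Hence the last line of (1.2) gives, for every $v\in E$,
$$\phi(v,x_{n+1})\le\alpha_n\phi(v,x_0)+(1-\alpha_n)\phi(v,w_n),\tag{2.3}$$
$$\phi(v,x_{n+1})\le(1-\alpha_n)\phi(v,w_n)+2\alpha_n\langle x_{n+1}-v,Jx_0-Jv\rangle.\tag{2.4}$$
We also use Minty's lemma (see [17, Lemma 2.7]): if $A$ is monotone and continuous on $C$, then
$$VI(C,A)=\{x\in C:\langle x-v,Av\rangle\le0\text{ for all }v\in C\}.\tag{2.5}$$

The space $E$ is *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(t)\ge ct^p$ for some $c>0$. For $p>2$, the space $L^p$ is $p$-uniformly convex and its dual is 2-uniformly convex [5]. The next estimate is known (see [20]); we include a short proof.

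**Lemma 2.1.** *Let $E$ be smooth and $p$-uniformly convex, $p\ge2$. There is $c>0$ such that $\phi(x,y)\ge cR^{2-p}\|x-y\|^p$ whenever $R>0$ and $\|x\|,\|y\|\le R$.*

*Proof.* We have
$$\phi(x,y)\ge\phi(x,y)-2\phi(\tfrac{x+y}2,y)=\|x\|^2+\|y\|^2-\tfrac12\|x+y\|^2=:\Delta.$$
By symmetry and homogeneity of $\Delta$, we may assume $R=\|x\|=1$ and $\|y\|=1-d$ with $d\in[0,1]$. Then $2\Delta=d^2+(2-d)^2-\|x+y\|^2$. Put $t=\|x-y\|\le2$.

If $d\ge t/4$, then $2\Delta\ge t^2/16$, which suffices. Otherwise $d<1/2$, and $\hat y=y/\|y\|$ satisfies $\|x-\hat y\|\ge3t/4$. Thus
$$\|x+y\|\le d+(1-d)\|x+\hat y\|\le2-d-\delta_E(3t/4),$$
and $2\Delta\ge\delta_E(3t/4)$. □

In particular, for bounded sequences, $\phi(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$. If $E^*$ is 2-uniformly convex, Lemma 2.1 applied to $E^*$ gives
$$\phi(x,y)\ge c\|Jx-Jy\|^2.\tag{2.6}$$

For nonnegative sequences, we write $e_n\prec f_n$ if for every $\delta>0$ there is $N$ such that
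$$\sum_{k=m}^ne_k\le\delta+\delta\sum_{k=m}^nf_k,\qquad\forall n\ge m\ge N.$$
The following properties are immediate.

- **(B1)** If $e_n=o(f_n)$ or $\sum e_n<\infty$, then $e_n\prec f_n$.
- **(B2)** The relation is transitive, and it is preserved by sums and positive multiples on the left.
- **(B3)** If $e_n\prec f_n$ and $\{f_n\}$ is bounded, then $e_n\to0$.
- **(B4)** If $\sum e_n=\infty$ and $e_n\ge cf_n$ for some $c>0$ and all large $n$, then $e_n\not\prec f_n$.

We need a variant of Xu's lemma [19].

**Lemma 2.2.** *Let $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $e_n\prec\alpha_n$. If a real sequence satisfies $\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\delta\alpha_n+e_n$ for all large $n$, then $\limsup\Phi_n\le\delta$.*

*Proof.* Fix $\eta>0$ and put $f_k=e_k-\eta\alpha_k$. Choose $N$ beyond which the recursion holds and all sums $\sum_{k=m}^nf_k$ are at most $\eta$. For $n\ge N$, put $\pi_k=\prod_{j=k+1}^n(1-\alpha_j)$. Then
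$$\Phi_{n+1}-\delta-\eta\le\pi_{N-1}(\Phi_N-\delta-\eta)+\sum_{k=N}^n\pi_kf_k.$$
Since $0\le\pi_N\le\dots\le\pi_n=1$, the last sum is a convex combination of the sums $\sum_{k=m}^nf_k$, $N\le m\le n$. It is therefore at most $\eta$. Letting $n\to\infty$ gives $\limsup\Phi_n\le\delta+2\eta$. □

## 3. Strong convergence in p-uniformly convex spaces

The following conditions are in force throughout this section.

- **(C1)** $E$ is smooth and $p$-uniformly convex, $p>2$, and $r=p/(p-2)$.
- **(C2)** $(C,A,x_0)$ is a problem, with any Lipschitz constant $L$, and $u=\Pi_{VI(C,A)}x_0$.
- **(C3)** The iterates are generated by (1.2) with a schedule satisfying $\lambda_n^r\prec\alpha_n$.

By (B3), $\lambda_n\to0$. We put $d_n=\phi(w_n,y_n)+\phi(y_n,x_n)$. The letter $K$ denotes constants independent of $n$, which may change from line to line.

**Lemma 3.1.** *There is $K$ such that, for all $v\in C$ and $n\ge0$,*
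$$\phi(v,w_n)\le\phi(v,x_n)-\tfrac12d_n-2\lambda_n\langle y_n-v,Av\rangle+K\lambda_n^r(1+\|x_n\|)^2.\tag{3.1}$$

*Proof.* We begin as in [17, Lemma 3.3]. By (2.2), $C\subset T_n$. Using (2.1), (2.2) and $w_n\in T_n$, we obtain
$$\phi(v,w_n)\le\phi(v,x_n)-\phi(w_n,x_n)+2\lambda_n\langle v-w_n,Ay_n\rangle,$$
$$\phi(w_n,x_n)\ge d_n-2\lambda_n\langle w_n-y_n,Ax_n\rangle.$$
Monotonicity and Lipschitz continuity now yield
$$\phi(v,w_n)\le\phi(v,x_n)-d_n-2\lambda_n\langle y_n-v,Av\rangle+\lambda_nL\big(\|w_n-y_n\|^2+\|y_n-x_n\|^2\big).\tag{3.2}$$

Since $\Pi_C$ does not increase $\phi(u,\cdot)$, we have $\|y_n\|\le2\|u\|+\|x_n\|+\lambda_n\|Ax_n\|$. The same bound holds for $w_n$, with $Ay_n$ in place of $Ax_n$. Thus $x_n,y_n,w_n$ lie in the ball of radius $R=K(1+\|x_n\|)$. For two points $x,y$ of that ball, Lemma 2.1 gives
$$\lambda_nL\|x-y\|^2-\tfrac12\phi(x,y)\le R^2\sup_{t\ge0}\big(\lambda_nLt^2-\tfrac c2t^p\big)\le KR^2\lambda_n^r.$$
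Applying this twice in (3.2) proves (3.1). □

The last step is analogous to Nemirovski's treatment of Hölder continuous operators [18].

**Lemma 3.2.** *The sequences $\{x_n\}$, $\{y_n\}$, $\{w_n\}$ are bounded, and $\|x_{n+1}-y_n\|\to0$.*

*Proof.* Put $\Psi_n=1+\phi(u,x_n)$, so that $(1+\|x_n\|)^2\le K\Psi_n$. Since $\langle y_n-u,Au\rangle\ge0$, inequalities (2.3) and (3.1) give
$$\Psi_{n+1}\le\alpha_n\Psi_0+e^{K\lambda_n^r-\alpha_n}\Psi_n.$$
By (C3), there is $M\ge0$ such that $\sum_{k=m}^n(K\lambda_k^r-\alpha_k/2)\le M$ for all $m\le n$. Since $e^{-t/2}\le1-t/4$ on $[0,1]$,
$$\Psi_{n+1}\le e^M\Psi_0\Big(1+\sum_{k=0}^n\alpha_k\prod_{j=k+1}^n(1-\alpha_j/4)\Big)\le5e^M\Psi_0.$$
Hence all three sequences are bounded.

Add the inequality expressing $w_n\in T_n$ to (2.2) for $w_n$, tested at $y_n$. This gives
$$\tfrac12\phi(w_n,y_n)\le\langle w_n-y_n,Jw_n-Jy_n\rangle\le\lambda_n\langle w_n-y_n,Ax_n-Ay_n\rangle\to0.$$
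Also $\phi(w_n,x_{n+1})\le\alpha_n\phi(w_n,x_0)\to0$ by (2.3). Lemma 2.1 completes the proof. □

**Theorem 3.3.** *Assume (C1)–(C3). If $E^*$ is 2-uniformly convex and $\alpha_n/\lambda_n^2\to0$, then $x_n\to u$.*

*Proof.* Put $\Phi_n=\phi(u,x_n)$ and $b_n=2\langle x_{n+1}-u,Jx_0-Ju\rangle$. The sequence $\{b_n\}$ is bounded. By (2.4), (3.1) and Lemma 3.2, for large $n$,
$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_nb_n-\tfrac14d_n+K\lambda_n^r.\tag{3.3}$$

Fix $\delta>0$. We claim that $\alpha_nb_n-d_n/4\le\delta\alpha_n$ for all large $n$. Otherwise, along a subsequence, $b_n>\delta$ and $d_n\le K\alpha_n=o(\lambda_n^2)$. Along this subsequence, Lemma 2.1 and (2.6) give
$$\|x_n-y_n\|\to0,\qquad\|Jx_n-Jy_n\|/\lambda_n\to0.$$
We may also assume that $y_n\rightharpoonup\hat x\in C$. For $v\in C$, monotonicity and (2.2) imply
$$\langle y_n-v,Av\rangle\le\langle y_n-v,Ay_n-Ax_n\rangle+\lambda_n^{-1}\langle y_n-v,Jx_n-Jy_n\rangle\to0.$$
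By (2.5), $\hat x\in VI(C,A)$. Lemma 3.2 and (2.2) then give $b_n\to2\langle\hat x-u,Jx_0-Ju\rangle\le0$, a contradiction.

The claim, (3.3) and Lemma 2.2 yield $\limsup\Phi_n\le\delta$. Thus $\Phi_n\to0$ and $x_n\to u$. □

Larger weights are allowed if they are regular. Call a schedule *slowly varying* if all $\alpha_n$ are positive and the ratios $\varepsilon_n=\alpha_n/\lambda_n$ satisfy
$$|\log(\varepsilon_{n+1}/\varepsilon_n)|=O(\alpha_n).\tag{3.4}$$

**Theorem 3.4.** *Assume (C1)–(C3). If the schedule is slowly varying and $\alpha_n/\lambda_n\to0$, then $x_n\to u$.*

*Proof.* As in iterative regularization [2, 4, 8], we compare the iterates with regularized solutions. For $\varepsilon>0$, the mapping $A+\varepsilon(J-Jx_0)$ is monotone, hemicontinuous and coercive on $C$. The variational inequality for such a mapping in a reflexive space has a solution [7]. So there is $u_\varepsilon\in C$ with
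$$\langle v-u_\varepsilon,Au_\varepsilon\rangle\ge\varepsilon\langle v-u_\varepsilon,Jx_0-Ju_\varepsilon\rangle,\qquad\forall v\in C.\tag{3.5}$$
For $v=u$ the left side is nonpositive, so (2.1) gives
$$\phi(u,u_\varepsilon)+\phi(u_\varepsilon,x_0)\le\phi(u,x_0).\tag{3.6}$$
Thus $\{u_\varepsilon\}$ is bounded. By (3.5), monotonicity and (2.5), its weak cluster points as $\varepsilon\to0$ lie in $VI(C,A)$. Weak lower semicontinuity gives $\liminf_{\varepsilon\to0}\phi(u_\varepsilon,x_0)\ge\phi(u,x_0)$. Hence $u_\varepsilon\to u$ by (3.6).

Fix $\delta\in(0,1)$. The constants $K$ below do not depend on $\delta$. Divide all sufficiently large indices into consecutive blocks, on each of which $\delta\le\sum\alpha_k\le2\delta$. Let $\bar\varepsilon_n$ be the value of $\varepsilon_k$ at the first index of the block containing $n$. By (3.4), $|\bar\varepsilon_n/\varepsilon_n-1|\le K\delta$.

Put $v_n=u_{\bar\varepsilon_n}$ and $g_n=Jx_0-Jv_n$. Then $v_n\to u$. From (2.4), (3.1) and (3.5),
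$$\begin{aligned}\phi(v_n,x_{n+1})\le{}&(1-\alpha_n)\phi(v_n,x_n)+K\lambda_n^r+2\alpha_n\langle x_{n+1}-y_n,g_n\rangle\\&+2\alpha_n\Big(1-(1-\alpha_n)\frac{\bar\varepsilon_n}{\varepsilon_n}\Big)\langle y_n-v_n,g_n\rangle.\end{aligned}$$
By Lemma 3.2, for large $n$,
$$\phi(v_{n+1},x_{n+1})\le(1-\alpha_n)\phi(v_n,x_n)+K\delta\alpha_n+K\lambda_n^r+e_n,$$
where $e_n=|\phi(v_{n+1},x_{n+1})-\phi(v_n,x_{n+1})|$.

We have $e_n\to0$, and $e_n=0$ unless $n$ ends a block. An interval $I$ contains at most $1+\delta^{-1}\sum_I\alpha_k$ ends of blocks. Therefore $e_n\prec\alpha_n$. Lemma 2.2 and $v_n\to u$ give $\limsup\phi(u,x_n)\le K\delta$. Let $\delta\to0$. □

**Remark 3.5.** Theorems 3.3 and 3.4 differ from Theorem 1.1 in the following respects.

1. The space need not be 2-uniformly convex, and the steps do not depend on $L$.
2. Theorem 3.4 provides universal schedules in every $L^p$, $p>2$.
3. The schedules of Theorem 3.3 are robust, since its hypotheses survive a change of the weights by bounded factors. However, they require $\lambda_n^r\prec\alpha_n\prec\lambda_n^2$, which is possible only if $r>2$, that is, $p<4$.

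## 4. A lower bound for the accumulated error

In this section $p>2$, $q=p/(p-1)$ and $r=p/(p-2)$. For a schedule, define
$$h_0=0,\qquad h_{n+1}=(1-\alpha_n)(h_n+\lambda_n^r).\tag{4.1}$$

**Theorem 4.1.** *For every schedule satisfying (G), there are $c>0$ and a problem in $L^p(0,1)$ such that $C$ is a half-space, $A$ is monotone and 1-Lipschitz on the whole space, and*
$$\|x_n\|\ge\|\Pi_{VI(C,A)}x_0\|+c\,h_n,\qquad\forall n\ge0.\tag{4.2}$$
*Consequently:*

1. *If the schedule is universal in $L^p(0,1)$, then $\lambda_n^r\prec\alpha_n$.*
2. *If $\alpha_n/\lambda_n^r\to0$, then $\|x_n\|\to\infty$ on this problem.*

In the example, the method sustains a small oscillation in one plane, and this oscillation pushes the iterates along the solution set. We prepare the proof with three lemmas.

Let $X=\mathbb R\times\mathbb R\times\mathbb C$, regarded as a real space, with
$$\|(s,t,z)\|=(|s|^p+|t|^p+|z|^p)^{1/p}.$$
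Under the pairing $s\sigma+t\tau+\operatorname{Re}(z\bar\zeta)$, the dual norm has the same form with exponent $q$. If $Jx=(\sigma,\tau,\zeta)$, then
$$x=\|x\|^{2-q}\big(|\sigma|^{q-2}\sigma,\ |\tau|^{q-2}\tau,\ |\zeta|^{q-2}\zeta\big),\tag{4.3}$$
where zero coordinates are sent to zero.

**Lemma 4.2.** *Every problem in $X$ lifts to a problem in $E=L^p(0,1)$ with the same Lipschitz bound, the same norm $\|\Pi_{VI(C,A)}x_0\|$ and, for every schedule, the same norms $\|x_n\|$. The lifting preserves global monotonicity and takes half-spaces to half-spaces.*

*Proof.* Send $(\sigma,\tau,\zeta)$ to the function of $\xi\in(0,1)$ that equals $k_1\sigma$, $k_1\tau$ and $k_2\operatorname{Re}(\zeta e^{6\pi i\xi})$ on the three thirds of the interval. For suitable $k_1,k_2>0$, this is a linear isometry $\iota:X^*\to L^q(0,1)$. Put
$$Q=\iota^*:E\to X,\qquad\Lambda=J_E^{-1}\iota J_X:X\to E.$$
Then $\|\Lambda x\|=\|x\|$. Moreover, $\|Q\Lambda x\|\le\|x\|$ and $\langle Q\Lambda x,J_Xx\rangle=\|x\|^2$, so $Q\Lambda x=x$ by strict convexity. It follows that
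$$\langle v-\Lambda y,J_E\Lambda x-J_E\Lambda y\rangle=\langle Qv-y,J_Xx-J_Xy\rangle.$$
By (2.2), $\Pi_{Q^{-1}D}\Lambda=\Lambda\Pi_D$ for every nonempty closed convex $D\subset X$.

Take the problem $(Q^{-1}C,\ \iota AQ,\ \Lambda x_0)$. Its solution set is $Q^{-1}VI(C,A)$. By induction, its iterates are $\Lambda x_n,\Lambda y_n,\Lambda w_n$, and its half-spaces are $Q^{-1}T_n$. All the assertions follow. □

Fix a schedule satisfying (G). Put
$$\bar\alpha=\sup\alpha_n<1,\qquad\beta=\bar\alpha^{\,q-1}<1,\qquad\kappa=1/24.$$
For $x=(s,t,z)$, let
$$g=g(x)=\max\{s-\beta t,0\},\qquad\rho=\rho(x)=\max\big\{1,\sqrt{t^2+|z|^2}\big\},$$
and define
$$Bx=\Big(g,\ \ -\beta g-\kappa\big(1-\tfrac t\rho\big),\ \ \big(i+\kappa+\tfrac\kappa\rho\big)z+\kappa g\Big).\tag{4.4}$$
The map $(t,z)\mapsto(t,z)/\rho$ is the Euclidean projection onto the unit ball, so it is monotone and Lipschitz. Hence $B$ is Lipschitz. Writing $\Delta$ for differences between two points, we have
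$$\langle\Delta x,\Delta B\rangle\ge|\Delta g|^2+\kappa|\Delta z|^2-\kappa|\Delta g||\Delta z|\ge0.$$
Thus $B$ is monotone on $X$.

Take
$$C=\{s\le0\},\qquad x_0=J^{-1}(1,1,0),\qquad A=\nu B,\qquad\ell_n=\nu\lambda_n.$$
The first two coordinates of $x_0$ are equal and positive, so $g(x_0)>0$. Choose $\nu>0$ so small that $A$ is 1-Lipschitz and $\ell_0g(x_0)<1$.

By (2.2) and (4.3), $\Pi_C$ acts on dual coordinates by replacing $\sigma$ with $\min\{\sigma,0\}$. In particular, $\Pi_Cx_0=(0,1,0)$. This point is a zero of $A$, so
$$\Pi_{VI(C,A)}x_0=(0,1,0).\tag{4.5}$$
Write $x_n=(s_n,t_n,z_n)$ and $Jx_n=(\sigma_n,\tau_n,\zeta_n)$. We use primes for the coordinates of $y_n$ and $Jy_n$.

**Lemma 4.3.** *For all $n\ge0$, we have $\sigma_n'=0$, $\sigma_{n+1}=\alpha_n$, $\tau_n'\ge\tau_n\ge1$, and*
$$\tau_{n+1}-1=(1-\alpha_n)\Big[\tau_n-1+\kappa\ell_n\Big(1-\frac{t_n'}{\rho(y_n)}\Big)\Big].\tag{4.6}$$
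*Moreover, $z_0'\ne0$ and $\zeta_1\ne0$. For $n\ge1$,*
$$\zeta_n'=\zeta_n-\ell_n\omega_nz_n,\qquad\zeta_{n+1}=(1-\alpha_n)(\zeta_n-\ell_n\omega_n'z_n'),\tag{4.7}$$
*where $\omega_n,\omega_n'\in i+[0,1/12]$.*

*Proof.* We argue by induction. For $n\ge1$, the relations $\sigma_n=\alpha_{n-1}$ and $\tau_n\ge1$ give $s_n/t_n=(\sigma_n/\tau_n)^{q-1}\le\beta$. Hence $g(x_n)=0$.

The first coordinate of $Jx_n-\lambda_nAx_n$ is therefore $\sigma_n\ge0$ for $n\ge1$, and it is $1-\ell_0g(x_0)>0$ for $n=0$. So $\sigma_n'=0$. The second component of $B$ is nonpositive everywhere, so $\tau_n'\ge\tau_n\ge1$. It follows that $g(y_n)=0$.

If $\sigma_n>0$, then $T_n=C$. If $\sigma_n=0$, then $T_n=X$. In both cases $Jw_n$ is $Jx_n-\lambda_nAy_n$ with its first coordinate set to zero. This gives $\sigma_{n+1}=\alpha_n$, (4.6), $\tau_{n+1}\ge1$ and (4.7).

Finally, $\zeta_0'=-\ell_0\kappa g(x_0)\neq0$. Hence $z_0'\neq0$, and $\zeta_1$ is a nonzero multiple of $z_0'$. □

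**Lemma 4.4.** *There is $c>0$ such that $|z_n'|\ge c\lambda_n^{1/(p-2)}\|y_n\|$ for all $n\ge0$.*

*Proof.* We use the elementary inequality
$$|1-\gamma\omega|\ge|\operatorname{Im}\omega|/|\omega|,\qquad\gamma\in\mathbb R,\ \omega\in\mathbb C\setminus\{0\}.\tag{4.8}$$
Let $n\ge1$ and suppose $\zeta_n\ne0$. By (4.3), $\ell_nz_n=\gamma\zeta_n$ for some $\gamma>0$. Then $\zeta_n'=(1-\gamma\omega_n)\zeta_n$, so $|\zeta_n|\le|\omega_n||\zeta_n'|$. Since $\sigma_n\le\tau_n\le\tau_n'$ and $|\omega_n|^q\le2$, we also have $\|x_n\|^q\le2\|y_n\|^q$. Hence, by (4.3),
$$|z_n'|=\|y_n\|^{2-q}|\zeta_n'|^{q-1}\ge\tfrac12|z_n|.\tag{4.9}$$

We next show that
$$|\zeta_n-\ell_n\omega_n'z_n'|\ge\ell_n|z_n|/72.\tag{4.10}$$

*Case 1: $\gamma\ge4$.* Here $|\zeta_n|\le\ell_n|z_n|/4$, while $|\ell_n\omega_n'z_n'|\ge\ell_n|z_n|/2$ by (4.9). So (4.10) holds.

*Case 2: $\gamma<4$.* The number $\omega_n'z_n'$ is a positive multiple of $\Omega\zeta_n$, where $\Omega=\omega_n'(1-\gamma\omega_n)$. We have $|\Omega|\le6$ and
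$$\operatorname{Im}\Omega=1-\gamma(\operatorname{Re}\omega_n+\operatorname{Re}\omega_n')\ge\tfrac13.$$
By (4.8), the left side of (4.10) is at least $|\zeta_n|/18\ge\ell_n|z_n|/72$.

By induction, for every $n\ge1$ we have $\zeta_n\ne0$ and
$$|\zeta_{n+1}|\ge(1-\bar\alpha)\ell_n|z_n|/72.\tag{4.11}$$
The steps are bounded, $A$ is Lipschitz, the projections do not increase the norm, and $\|x_n\|\ge\tau_n\ge1$. Therefore
$$\|y_n\|\le K\|x_n\|,\qquad\|x_{n+1}\|\le K\|x_n\|.\tag{4.12}$$

Put $\chi_n=|z_n|/\|x_n\|$, so that $|\zeta_n|=\|x_n\|\chi_n^{p-1}$. By (4.11) and (4.12), $\chi_{n+1}^{p-1}\ge c'\lambda_n\chi_n$ for some $c'>0$. Let $\mu_n=\chi_n\lambda_n^{-1/(p-2)}$. Using (G), we obtain
$$\mu_{n+1}^{p-1}\ge c'\Big(\frac{\lambda_n}{\lambda_{n+1}}\Big)^{\frac{p-1}{p-2}}\mu_n\ge c''\mu_n$$
with $c''>0$. Thus $\mu_n\ge\min\{\mu_1,(c'')^{1/(p-2)}\}>0$ for all $n\ge1$.

Together with (4.9) and (4.12), this proves the lemma for $n\ge1$. Since $z_0'\ne0$, decreasing $c$ covers $n=0$. □

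*Proof of Theorem 4.1.* By (4.3), $t_n'\ge\tau_n'\ge1$. Hence $\rho(y_n)^2=t_n'^2+|z_n'|^2\le2\|y_n\|^2$, and
$$1-\frac{t_n'}{\rho(y_n)}\ge\frac{|z_n'|^2}{2\rho(y_n)^2}\ge\frac{|z_n'|^2}{4\|y_n\|^2}.$$
Since $1+2/(p-2)=r$, Lemma 4.4 and (4.6) give, with a new $c>0$,
$$\tau_{n+1}-1\ge(1-\alpha_n)(\tau_n-1+c\lambda_n^r).$$
Thus $\|x_n\|\ge\tau_n\ge1+ch_n$. By (4.5) and Lemma 4.2, this proves (4.2).

If the schedule is universal, then $h_n\to0$. By (4.1),
$$(1-\bar\alpha)\sum_{k=m}^n\lambda_k^r\le h_{n+1}+\Big(\sup_{k\ge m}h_k\Big)\sum_{k=m}^n\alpha_k,$$
which proves assertion 1.

If $\alpha_n/\lambda_n^r\to0$, then for every $M>0$ we eventually have $h_{n+1}\ge(1-\alpha_n)h_n+M\alpha_n$. Hence $\liminf h_n\ge M$, which proves assertion 2. □

**Remark 4.5.** Assertion 2 applies to every schedule with $\inf\lambda_n>0$. So in $L^p(0,1)$, $p>2$, the conclusion of Theorem 1.1 fails however small the steps are, and the iterates can tend to infinity in norm.

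**Remark 4.6.** An oscillation that drives iterates along a set of minimizers is familiar from gradient descent at the edge of stability [3]. Here it is caused by the flatness of the norm, and it persists as the steps tend to zero.

## 5. Resonance and the critical exponent

Our second lower bound shows that weights which are too large can resonate with a rotation. The idea is due to Cominetti, Peypouquet and Sorin [12], who showed that a Tikhonov-regularized flow can fail to converge when its parameter is irregular. We need a discrete version that accounts for the damping of the extragradient step.

**Theorem 5.1.** *Let $p>2$ and let a schedule be given. There is a problem in $L^p(0,1)$, with $C$ the whole space and $A$ linear, monotone and 1-Lipschitz, that has the following properties.*

1. *If $\alpha_n\not\prec\lambda_n$, then $x_n\not\to\Pi_{VI(C,A)}x_0$.*
2. *If $\alpha_n\not\prec\lambda_n^2$, then for every $\theta\in(0,1)$ there are weights $\alpha_n'\in\{(1-\theta)\alpha_n,\alpha_n\}$ for which $x_n\not\to\Pi_{VI(C,A)}x_0$.*

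*Proof.* By Lemma 4.2, we may work in $X$. Take
$$C=X,\qquad A(s,t,z)=(0,0,i\nu z),\qquad x_0=(0,0,1),$$
where $0<\nu\le1$ and $\ell_n=\nu\lambda_n\le1$. Then $\Pi_{VI(C,A)}x_0=0$, and $J$ is the identity on the plane $s=t=0$. With weights $\alpha_n'$, the iterates are $(0,0,z_n)$, where
$$z_{n+1}=\alpha_n'+(1-\alpha_n')m_nz_n,\qquad m_n=1-i\ell_n-\ell_n^2.\tag{5.1}$$
Note that $1-\lambda_n^2\le|m_n|\le1$.

For assertion 1, take $\alpha_n'=\alpha_n$. Then $|z_{n+1}-z_n-\alpha_n|\le(\alpha_n+2\lambda_n)|z_n|$, and so
$$\sum_{k=j}^n\alpha_k\le\Big(\sup_{k\ge j}|z_k|\Big)\Big(2+\sum_{k=j}^n(\alpha_k+2\lambda_k)\Big).$$
Thus $z_n\to0$ implies $\alpha_n\prec\lambda_n$.

For assertion 2, there are $\delta>0$ and arbitrarily late intervals of indices on which
$$\sum\alpha_k>\delta+\delta\sum\lambda_k^2.$$
Put $\eta=\min\{\delta/6,\theta/500\}$. Once all $\alpha_k$ are at most $\eta$, such an interval can be divided into subintervals on which $\eta\le\sum\alpha_k\le3\eta$. On at least one of these, $\delta\sum\lambda_k^2\le\sum\alpha_k$. We thus obtain infinitely many disjoint intervals $I=[j,N)$ with
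$$\eta\le\sum_I\alpha_k\le3\eta,\qquad\sum_I\lambda_k^2\le\tfrac12.$$

For $k\in I$, put $M_k=\prod_{k<l<N}m_l$. Then $1/2\le|M_k|\le1$. Sorting the numbers $M_k$ by quadrant, we find $F\subset I$ with $\sum_F\alpha_k\ge\eta/4$ such that all $M_k$, $k\in F$, lie in one closed quadrant. Therefore
$$\Big|\sum_F\alpha_kM_k\Big|\ge\frac{\eta}{8\sqrt2}\ge\frac\eta{12}.$$

Consider two choices of weights on $I$: leave them unchanged, or multiply those indexed by $F$ by $1-\theta$. The resulting sums $\sum_I\alpha_k'M_k$ differ by at least $\theta\eta/12$. So one choice gives
$$\Big|\sum_I\alpha_k'M_k\Big|\ge\frac{\theta\eta}{24}.$$
Make this choice on each $I$, and put $\alpha_k'=\alpha_k$ elsewhere. Iterating (5.1) over $I$ gives
$$\Big|z_N-\sum_I\alpha_k'M_k\Big|\le|z_j|+9\eta^2.$$
Since $9\eta^2\le\theta\eta/48$, we obtain $|z_j|+|z_N|\ge\theta\eta/48$ for every one of these intervals. Hence $z_n\not\to0$. □

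We can now state the main result.

**Theorem 5.2.** *Let $E=L^p(0,1)$, $1<p<\infty$.*

*(i) A robust schedule satisfying (G) exists if and only if $p<4$.*

*In (ii)–(iv), let $p>2$ and $r=p/(p-2)$.*

*(ii) A slowly varying schedule satisfying (G) is universal if and only if $\lambda_n^r\prec\alpha_n$ and $\alpha_n/\lambda_n\to0$.*

*(iii) A schedule satisfying (G), for which $\alpha_n/\lambda_n^2$ has a limit in $[0,\infty]$, is robust if and only if $\lambda_n^r\prec\alpha_n$ and this limit is zero.*

*(iv) Let $\alpha_n=(n+2)^{-a}$ and $\lambda_n=(n+2)^{-b}$, where $0<a\le1$ and $b\ge0$. This schedule is universal if and only if $b<a<rb$. It is robust if and only if $2b<a<rb$.*

*Proof.* (ii) Sufficiency is Theorem 3.4. Conversely, a universal schedule satisfies $\lambda_n^r\prec\alpha_n\prec\lambda_n$, by Theorems 4.1 and 5.1. Given $m$, choose $n\ge m$ with $1\le\sum_{k=m}^n\alpha_k\le2$. By (3.4), $\varepsilon_k\ge c\varepsilon_m$ on this interval, with $c>0$ independent of $m$. For $\delta\in(0,1/2)$ and large $m$, it follows that
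$$1\le\delta+\delta\sum_{k=m}^n\lambda_k\le\frac12+\frac{2\delta}{c\varepsilon_m}.$$
Thus $\varepsilon_m\le4\delta/c$, and $\varepsilon_m\to0$.

(iii) Sufficiency is Theorem 3.3, applied to the perturbed weights. Conversely, by Theorems 4.1 and 5.1, every robust schedule satisfying (G) has
$$\lambda_n^r\prec\alpha_n\prec\lambda_n^2.\tag{5.2}$$
By (B4), the limit of $\alpha_n/\lambda_n^2$ cannot be positive.

(iv) These schedules satisfy (G). They also satisfy (3.4), because $|\log(\varepsilon_{n+1}/\varepsilon_n)|=O(1/n)$ and $a\le1$. By (B1) and (B4), $\lambda_n^r\prec\alpha_n$ holds exactly when $a<rb$. Now apply (ii) and (iii).

(i) For $1<p\le2$, use Theorem 1.1 with $\alpha_n=1/(n+2)$ and $\lambda_n=c_1/2$. For $2<p<4$, use (iv) with $a=1$ and
$$1-\frac2p<b<\frac12.$$
Let $p\ge4$, and suppose that a robust schedule satisfies (G). Then (5.2) holds, and $\lambda_n\to0$ by (B3). Since $r\le2$, we have $\lambda_n^2\le\lambda_n^r$ for large $n$. Hence (5.2) and (B2) give $\alpha_n\prec\alpha_n$, contradicting (B4). □

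**Remark 5.3.** For $p\ge4$, universal schedules satisfying (G) still exist, by (iv). But for each of them, convergence fails on some linear problem after suitable weights are reduced by an arbitrarily small fixed percentage.

## 6. Conclusions

In $L^p(0,1)$ with $p>2$, the weights in (1.2) face two requirements. Under (G), they must dominate a drift of order $\lambda_n^{p/(p-2)}$. If convergence is to survive small relative perturbations of the weights, they must also be dominated by a damping of order $\lambda_n^2$. These requirements are compatible exactly when $p<4$. For $p\ge4$, suitable slowly varying schedules still give strong convergence.

Our lower bounds concern prescribed parameters, so they do not apply to line searches. We do not know whether (G) can be removed from Theorem 5.2(i), or whether (5.2) alone implies robustness.
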